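# Short proofs for an SVD-free tensor recovery method: the nuclear norm formula and the stationarity of ADMM cluster points

Claude

*Autonomous unpublished manuscript*

**Abstract.** Duan, Ling, Liu and Yang recover Internet traffic tensors by factorizing the tensor nuclear norm and applying a five-block alternating direction method of multipliers (ADMM). We give short, self-contained proofs of the theorems behind their method. After one iteration, the augmented Lagrangian equals the original objective plus two weighted squared residuals. If each penalty parameter exceeds the largest eigenvalue of the corresponding quadratic regularizer, this identity gives sufficient decrease from the first iterate on, boundedness, and stationarity of every cluster point. This single condition is weaker than the original hypotheses. We also derive the factorization formula for unitary transforms from one first-order condition, without a singular value decomposition. The factors are complex in general, and can be taken real for a real tensor under Fourier or real orthogonal transforms.

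**KEYWORDS** tensor completion, $d$-th order tensor nuclear norm, ADMM, convergence analysis, balanced factorization

## 1 Introduction

Measurements of Internet traffic are usually incomplete, and the missing entries are often estimated with low-rank models that also reward regularity in time [1, 2]. Qin et al. [3] defined a tensor nuclear norm (TNN) of arbitrary order that can serve in such models, but minimizing it requires many singular value decompositions (SVDs). He et al. [4] avoided them for third-order tensors by factorization. Duan et al. [5] extended this approach to higher order. Their theory consists of a factorization formula for the TNN [5, Theorem 1] and a convergence theorem for an ADMM, stated in two parts [5, Theorems 2 and 3]. The convergence theorem accounts for nearly all of the proofs in that paper.

The usual analysis of nonconvex ADMM goes back to Hong et al. [6]. It shows that the primal steps lower the augmented Lagrangian by more than the multiplier step raises it, and it establishes a lower bound separately. Wang et al. [7] developed this scheme for many blocks, and Mei et al. [8] recently used it for two. The proof in [5], modeled on [9], has the same form. Two earlier ideas point to a shorter route. In a two-variable example, Wang et al. [7, Section 1.2] substituted for the multiplier and read ADMM as coordinate descent. Themelis and Patrinos [10] simplified the two-block theory using the Douglas–Rachford envelope of [11].

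The factorization formula is classical for matrices [12, 13], and the proof in [5] refers to [13] for its essential step. Wang and Jacot [14] and Kobayashi et al. [15] used the fact that stationary factorizations are *balanced*, meaning that the two factors have the same Gram matrix. The latter authors showed, through the SVD, that balanced factors attain the nuclear norm.

In this study, we use these ideas to reprove all three theorems of [5], keeping their numbering. The main simplification concerns convergence. Since the regularizers are quadratic, substituting for the multipliers gives the exact identity

$$\text{augmented Lagrangian}=\text{original objective}+\text{weighted squared residuals}.$$

Assume that each penalty parameter exceeds the largest eigenvalue of its regularizer. Then the weights are positive, the first three steps of an iteration minimize this sum blockwise, and the remaining steps together shrink the residuals. No ascent term has to be estimated, and boundedness can be read off the identity.

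Two points left implicit in [5] have to be specified. For a general complex unitary transform the factors must be allowed to be complex. For a general starting point the decrease begins at the first iterate. We show by examples that the statements are false otherwise.

Section 2 fixes notation and proves the factorization formula. Section 3 recalls the model and the algorithm, and Section 4 proves the convergence theorem. Section 5 gives an example and compares the proofs with earlier ones. Section 6 concludes.

## 2 Preliminary

Tensors are denoted by calligraphic letters and $\|\cdot\|$ is the Frobenius norm. Complex tensors are regarded as a real Euclidean space. The nuclear norm of a matrix $A$, the sum of its singular values, is $\|A\|_*=\operatorname{tr}(AA^H)^{1/2}$.

Fix unitary matrices $L_k\in\mathbb C^{n_k\times n_k}$ for $3\le k\le d$. For a tensor $\mathcal A$ of size $n_1\times\cdots\times n_d$, let $A^1,\dots,A^J$, with $J=n_3\cdots n_d$, be the slices along the first two modes of $\mathcal A\times_3L_3\cdots\times_dL_d$. Put

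$$\widehat{\mathcal A}=\operatorname{diag}(A^1,\dots,A^J).$$

The map $\mathcal A\mapsto\widehat{\mathcal A}$ is a linear isometry from complex tensors onto block diagonal matrices of the corresponding shape.

**Definition 1** ([3]). The T-product, the conjugate transpose and the TNN are given by

$$\widehat{\mathcal A*_L\mathcal B}=\widehat{\mathcal A}\,\widehat{\mathcal B},\qquad \widehat{\mathcal A^H}=\widehat{\mathcal A}^{\,H},\qquad \|\mathcal A\|_{*,L}=\|\widehat{\mathcal A}\|_* .$$

The normalizing constant $\rho$ of [3, 5] equals $1$ because the $L_k$ are unitary.

**Definition 2.** The transform $L$ is *conjugation-closed* if each $\overline{L_k}$ is obtained from $L_k$ by permuting rows.

Real orthogonal transforms and the normalized discrete Fourier transform are conjugation-closed. For such an $L$, the row permutations induce a permutation $\pi$ of the slices, and $\mathcal A$ is real exactly when $\overline{A^j}=A^{\pi(j)}$ for all $j$. This condition holds for the identity matrix. It is preserved by real linear combinations, products, conjugate transposes and inverses.

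**Theorem 1.** *Let $L$ be unitary. Let $\mathbb F=\mathbb C$, or let $\mathbb F=\mathbb R$ with $L$ conjugation-closed. For $\mathcal A\in\mathbb F^{n_1\times\cdots\times n_d}$,*

$$\|\mathcal A\|_{*,L}=\min\Big\{\tfrac12\big(\|\mathcal X\|^2+\|\mathcal Y\|^2\big):\ \mathcal A=\mathcal X*_L\mathcal Y^H\Big\}.$$

*Here $\mathcal X\in\mathbb F^{n_1\times s\times n_3\times\cdots\times n_d}$ and $\mathcal Y\in\mathbb F^{n_2\times s\times n_3\times\cdots\times n_d}$, and $s$ is any width for which a factorization exists. The width $s=n_2$ always qualifies.*

*Proof:* For $s=n_2$, take $\mathcal X=\mathcal A$ and $\widehat{\mathcal Y}=I$. For any admissible $s$, the feasible set is closed and nonempty and the cost is coercive, so a minimizer exists. Write $A,X,Y$ for the block diagonal matrices of $\mathcal A$ and of this minimizer, and put $S=X^HX-Y^HY$.

For small real $t$, the pair $X(I+tS)$, $Y(I+tS)^{-1}$ is again a factorization over $\mathbb F$. The derivative of its cost at $t=0$ is

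$$\operatorname{tr}(SX^HX)-\operatorname{tr}(SY^HY)=\|S\|^2,$$

so $S=0$. Hence $\|X\|=\|Y\|$ and

$$AA^H=X(Y^HY)X^H=(XX^H)^2 .$$

Since $XX^H$ is positive semidefinite, $\|A\|_*=\operatorname{tr}(XX^H)=\tfrac12(\|X\|^2+\|Y\|^2)$. ∎

**Remark 1.** Every admissible width gives the same value, so $s$ may also be left free, as in [5]. Real factors need not exist for an arbitrary unitary $L$. Take $d=3$, $n_1=n_2=n_3=1$, $L_3=(\mathrm i)$ and $\mathcal A=1$. Then $\widehat{\mathcal A}=\mathrm i$, whereas $\widehat{\mathcal X}\widehat{\mathcal Y}^H$ is real for all real $\mathcal X,\mathcal Y$.

## 3 Model and algorithm

### 3.1 The model

Let $\mathcal M\in\mathbb R^{n_1\times n_2\times n_3\times n_4}$ be observed on an index set $\Omega$. Let $P_\Omega$ keep the entries in $\Omega$ and set the others to zero. Fix $\lambda>0$ and $\alpha_1,\alpha_2,\gamma\ge0$. Let $H$ and $K$ be the first-difference matrices of sizes $(n_1-1)\times n_1$ and $(n_2-1)\times n_2$, and let $\operatorname{Mat}_i$ be the mode-$i$ unfolding. Define self-adjoint operators $Q_1,Q_2$ on real tensors by

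$$\operatorname{Mat}_1(Q_1\mathcal X)=(\alpha_1H^\top H+\gamma I)\operatorname{Mat}_1(\mathcal X),\qquad \operatorname{Mat}_2(Q_2\mathcal X)=(\alpha_2K^\top K+\gamma I)\operatorname{Mat}_2(\mathcal X).$$

The eigenvalues of $Q_i$ lie in $[\gamma,\kappa_i]$, and the largest is $\kappa_i$, where

$$\kappa_1=\alpha_1\sigma_1(H^\top H)+\gamma,\qquad \kappa_2=\alpha_2\sigma_1(K^\top K)+\gamma$$

and $\sigma_1$ denotes the largest singular value. Put

$$g_i(\mathcal X)=\tfrac12\langle\mathcal X,Q_i\mathcal X\rangle,\qquad h(\mathcal X,\mathcal U,\mathcal V)=\tfrac12\|\mathcal U\|^2+\tfrac12\|\mathcal V\|^2+\tfrac\lambda2\|\mathcal X-\mathcal U*_L\mathcal V\|^2 .$$

The tensor $\mathcal X$ is real. The factors $\mathcal U,\mathcal V$ have sizes $n_1\times s\times n_3\times n_4$ and $s\times n_2\times n_3\times n_4$. They may be real or complex, since from now on we use only the bilinearity of $*_L$.

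The SVD-free model [5, (4)] minimizes

$$F(\mathcal X,\mathcal U,\mathcal V)=h(\mathcal X,\mathcal U,\mathcal V)+g_1(\mathcal X)+g_2(\mathcal X)$$

subject to $P_\Omega\mathcal X=P_\Omega\mathcal M$. With two copies $\mathcal Y_1,\mathcal Y_2$ of $\mathcal X$, called $\mathcal Y,\mathcal Z$ in [5], it becomes

$$\min\ f:=h(\mathcal X,\mathcal U,\mathcal V)+g_1(\mathcal Y_1)+g_2(\mathcal Y_2)\quad\text{s.t.}\quad P_\Omega\mathcal X=P_\Omega\mathcal M,\quad \mathcal Y_1=\mathcal Y_2=\mathcal X. \tag{1}$$

### 3.2 The algorithm

Write $\Lambda=(\mathcal X,\mathcal U,\mathcal V,\mathcal Y_1,\mathcal Y_2)$ and $\Theta=(\Lambda,\mathcal W_1,\mathcal W_2)$. For penalty parameters $\beta_1,\beta_2>0$, the augmented Lagrangian is

$$\mathcal L(\Theta)=h(\mathcal X,\mathcal U,\mathcal V)+\sum_{i=1}^2\Big(g_i(\mathcal Y_i)+\langle\mathcal W_i,\mathcal X-\mathcal Y_i\rangle+\tfrac{\beta_i}2\|\mathcal X-\mathcal Y_i\|^2\Big). \tag{2}$$

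**Algorithm 1** ([5], without the stopping test). Choose any $\Theta^0$. For $q=0,1,\dots$, obtain $\Theta^{q+1}$ as follows, always using the latest values of the other variables.

1. Minimize $\mathcal L$ over $\mathcal X$ subject to $P_\Omega\mathcal X=P_\Omega\mathcal M$, then over $\mathcal U$, then over $\mathcal V$.
2. For $i=1,2$, minimize $\mathcal L$ over $\mathcal Y_i$ and set $\mathcal W_i^{q+1}=\mathcal W_i^q+\beta_i(\mathcal X^{q+1}-\mathcal Y_i^{q+1})$.

Each subproblem is a strongly convex quadratic. Its solution is obtained from a positive definite linear system whose coefficients depend continuously on the other variables. Thus $\Theta^{q+1}=\Phi(\Theta^q)$ for a continuous map $\Phi$.

## 4 Convergence analysis

A point $\Theta$ is *stationary* for (1) if it satisfies the constraints of (1) and the Karush–Kuhn–Tucker equations

$$P_{\Omega^c}(\nabla_{\mathcal X}f+\mathcal W_1+\mathcal W_2)=0,\qquad \nabla_{\mathcal U}f=0,\qquad\nabla_{\mathcal V}f=0,\qquad \nabla_{\mathcal Y_i}f=\mathcal W_i\quad(i=1,2). \tag{3}$$

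We call $\Theta$ *consistent* if $P_\Omega\mathcal X=P_\Omega\mathcal M$ and $\mathcal W_i=Q_i\mathcal Y_i$ for $i=1,2$.

**Proposition 1.** *The iterate $\Theta^q$ is consistent for every $q\ge1$. At every consistent point, with $\mathcal R_i=\mathcal X-\mathcal Y_i$,*

$$\mathcal L(\Theta)=F(\mathcal X,\mathcal U,\mathcal V)+\frac12\sum_{i=1}^2\big\langle\mathcal R_i,(\beta_iI-Q_i)\mathcal R_i\big\rangle. \tag{4}$$

*Proof:* Step 1 enforces the constraint on $\mathcal X$. The optimality condition for $\mathcal Y_i$ is

$$Q_i\mathcal Y_i^{q+1}=\mathcal W_i^q+\beta_i(\mathcal X^{q+1}-\mathcal Y_i^{q+1})=\mathcal W_i^{q+1}.$$

For (4), insert $g_i(\mathcal Y_i)+\langle Q_i\mathcal Y_i,\mathcal R_i\rangle=g_i(\mathcal X)-g_i(\mathcal R_i)$ into (2). ∎

When $\beta_i>\kappa_i$ for $i=1,2$, the following constants are positive:

$$c_i=\min_{\gamma\le t\le\kappa_i}\frac{(\beta_i-t)(\beta_i+2t)}{\beta_i},\qquad \mu=\tfrac12\min\{1,\ \lambda+\beta_1+\beta_2,\ c_1,\ c_2\}.$$

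**Theorem 2.** *Suppose that $\beta_i>\kappa_i$ for $i=1,2$. Then*

$$\mathcal L(\Theta^{q+1})+\mu\|\Lambda^{q+1}-\Lambda^q\|^2\le\mathcal L(\Theta^q) \tag{5}$$

*for all $q\ge1$, and also for $q=0$ if $\Theta^0$ is consistent. For every $\Theta^0$, the sequence $\{\Theta^q\}$ is bounded.*

*Proof:* Let $\Theta^q$ be consistent. If a quadratic with Hessian $\succeq mI$ is minimized over an affine set containing the current point, its value falls by at least $m/2$ times the squared step. This is Taylor's formula at the minimizer. It applies to the three minimizations in Step 1 with $m=\lambda+\beta_1+\beta_2$, $1$ and $1$, respectively.

Step 2 starts and ends at consistent points and leaves $F$ unchanged, so only the residuals in (4) change. Drop the index $i$ and put $\mathcal D=\mathcal Y^{q+1}-\mathcal Y^q$. The old and new residuals, $\mathcal R=\mathcal X^{q+1}-\mathcal Y^q$ and $\mathcal R^+=\mathcal X^{q+1}-\mathcal Y^{q+1}$, satisfy

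$$\mathcal R-\mathcal R^+=\mathcal D,\qquad \beta\mathcal R^+=\mathcal W^{q+1}-\mathcal W^q=Q\mathcal D .$$

The corresponding term of (4) therefore falls by

$$\tfrac12\big\langle\mathcal R-\mathcal R^+,(\beta I-Q)(\mathcal R+\mathcal R^+)\big\rangle=\tfrac1{2\beta}\big\langle\mathcal D,(\beta I-Q)(\beta I+2Q)\mathcal D\big\rangle\ge\tfrac c2\|\mathcal D\|^2 .$$

Adding the five decreases gives (5).

For $q\ge1$, every term of (4), including each term of $F$, is nonnegative and hence at most $\mathcal L(\Theta^1)$. This bounds $\mathcal U^q$, $\mathcal V^q$, $\mathcal X^q-\mathcal U^q*_L\mathcal V^q$ and $\mathcal R_i^q$. It follows in turn that $\mathcal X^q$, $\mathcal Y_i^q$ and $\mathcal W_i^q=Q_i\mathcal Y_i^q$ are bounded. ∎

**Theorem 3.** *Suppose that $\beta_i>\kappa_i$ for $i=1,2$. For every $\Theta^0$, each cluster point of $\{\Theta^q\}$ is a stationary point of (1).*

*Proof:* By (4), $\mathcal L(\Theta^q)\ge0$ for $q\ge1$, so (5) gives $\Lambda^{q+1}-\Lambda^q\to0$. Since $\mathcal W_i^q=Q_i\mathcal Y_i^q$, we have $\Phi(\Theta^q)-\Theta^q\to0$. By continuity, every cluster point is a fixed point of $\Phi$.

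At a fixed point, Step 1 gives $P_\Omega\mathcal X=P_\Omega\mathcal M$, and the multiplier update gives $\mathcal Y_i=\mathcal X$. The penalty terms in (2) then have zero gradient, so the optimality conditions of the five subproblems are exactly (3). ∎

**Remark 2.** These theorems contain Theorems 2 and 3 of [5]. The hypotheses there are

$$\xi_i:=\beta_i(\beta_i+\gamma)-2\kappa_i^2>0,\qquad \eta_i:=\beta_i\gamma-\kappa_i^2>0\qquad(i=1,2),$$

and the decrease constant is $\mu$ with $\xi_i/\beta_i$ in place of $c_i$. Since $\gamma\le\kappa_i$, the condition $\xi_i>0$ forces $\beta_i>\kappa_i$. Moreover $c_i\ge\xi_i/\beta_i$, because

$$(\beta_i-t)(\beta_i+2t)=\beta_i(\beta_i+t)-2t^2\ge\xi_i\qquad\text{for }\gamma\le t\le\kappa_i .$$

The conditions on $\eta_i$ are not needed. Neither is $\gamma>0$, which was introduced in [5] to obtain boundedness.

## 5 Example and comparison

### 5.1 The restrictions in Theorem 2

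Let all entries be observed and let $\mathcal M=0$. Let $\Theta^0$ be zero except for $\mathcal W_1^0$, a nonzero eigenvector of $Q_1$ with eigenvalue $\kappa_1$. All variables other than $\mathcal Y_1$ and $\mathcal W_1$ remain zero, and for $q\ge1$,

$$\mathcal Y_1^1=\frac{\mathcal W_1^0}{\beta_1+\kappa_1},\qquad \mathcal Y_1^{q+1}=\frac{\kappa_1}{\beta_1+\kappa_1}\,\mathcal Y_1^q,\qquad \mathcal L(\Theta^q)=\frac{\beta_1-\kappa_1}2\|\mathcal Y_1^q\|^2 .$$

If $\beta_1>\kappa_1$, then $\mathcal L(\Theta^1)>0=\mathcal L(\Theta^0)$. So (5) can fail at $q=0$ for an inconsistent start, even under the hypotheses of [5]. The proof in [5] also uses $\mathcal W_i^q=Q_i\mathcal Y_i^q$, and is thus subject to the same restriction.

If $\beta_1\le\kappa_1$, then for every $q\ge1$ we have $\mathcal L(\Theta^{q+1})\ge\mathcal L(\Theta^q)$ although $\mathcal Y_1^{q+1}\ne\mathcal Y_1^q$. So (5) fails for every $\mu>0$. The same construction applies to $i=2$. Hence $\beta_i>\kappa_i$ is the exact condition for sufficient decrease to hold for all data. We do not claim that it is necessary for Theorem 3.

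### 5.2 Comparison with earlier proofs

The convergence proof in [5] uses:

- three propositions on the primal steps, the first divided into three cases;
- estimates of the ascent caused by the two multiplier steps;
- a separate lower bound, which requires $\eta_i>0$;
- a passage to the limit in eight optimality and update relations.

Here Taylor's formula handles Step 1, identity (4) gives both the decrease in Step 2 and the lower bound, and a standard fixed-point argument replaces the passage to the limit.

The general multi-block theorem of [7] is stated for sufficiently large penalties and has a much longer proof. The analyses in [8, 10] concern two blocks and minimize over the whole nonconvex block at once, which Algorithm 1 does not do. The closest precedent is [10]. Identity (4) is the quadratic case of the expression behind the envelope used there, and $\beta_i>\kappa_i$ corresponds to the threshold obtained there for a convex smooth term. Our observation is that, in the quadratic case, this expression can be followed directly through the five-block sweep, with no envelope or proximal mapping.

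For Theorem 1 the gain is more modest. The classical proof bounds the cost from below using the SVD and the Cauchy–Schwarz inequality, and then constructs optimal factors. For real tensors under the Fourier transform it must also match the SVDs of conjugate slices. The proof in Section 2 replaces these steps by one perturbation. For a single matrix the classical proof is about as short, and the idea of balancing is known [14, 15].

## 6 Conclusion

When $\beta_i>\kappa_i$ for $i=1,2$, identity (4) shows that Algorithm 1 is a descent method from its first iterate on, with bounded iterates and stationary cluster points. This replaces the requirement $\beta_i>\kappa_i^2/\gamma$ of [5] by one that holds whenever $\beta_i>4\alpha_i+\gamma$. The experiments reported in [5] use $\beta_1=\gamma<\kappa_1$, so they are covered neither by the original theorems nor by ours.
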